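# Data Assimilation with Surrogate Models Beyond the 3DVar Threshold: A Sharp Accuracy Law for Randomly Placed Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing accuracy guarantees for data assimilation with a machine learning surrogate require observations rich enough to make the filter contract, and a surrogate that is accurate away from the true trajectory. This paper shows that neither is needed when the observation locations are redrawn at random. Suppose that each grid point is observed with probability $p$ in each cycle, at noise level $\gamma$, and that the surrogate is $L$-Lipschitz with root-mean-square one-step error $\varepsilon$ along the true trajectory. For every $p>0$, and uniformly in the dimension, the minimax filtering error is of order

$$(\varepsilon+\gamma)^{\min\{1,\theta\}},\qquad \theta=\frac{\log(1/(1-p))}{2\log L},$$

up to a logarithm when $\theta=1$. The true signal is only assumed to be bounded. The usual contraction argument for 3DVar covers $\theta>1$, and we prove that this threshold is computational. In the worst case, a filter that makes subexponentially many surrogate calls cannot do better than both 3DVar and the raw observations, so its error is of order one when $\theta<1$. For spatially local surrogates, the optimal rate is attained at a cost linear in the dimension.

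## 1 Introduction

Machine learning weather models are trained and tested on states that the atmosphere actually visits. Inside an assimilation cycle they receive analyses built from sparse data, and their test error says little about such inputs. It is therefore unclear whether a surrogate with good forecast skill contains enough information to track the weather indefinitely, and how many observations it needs in order to do so.

Adrian, Sanz-Alonso and Willett [1] examined this question by cycling FourCastNet within 3DVar. With smoothed forecasts and a fixed $4.5^\circ$ observation grid, their filter remained accurate for a year. With a $5^\circ$ grid, it diverged near a typhoon after about 150 days. Without smoothing, it began to diverge after about four days. They also found that moving the observation locations slightly removed two forecast failures.

Their theorem bounds the long-time error by a multiple of $(\gamma+\varepsilon)/(1-\lambda)$. It assumes that 3DVar with the true dynamics contracts by a factor $\lambda<1$, and that the surrogate error left by the analysis step is at most $\varepsilon$ at every point of the state space.

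Two questions follow. Can uniform accuracy be replaced by the test error that is actually measured? When the observations are too sparse for 3DVar, has the state become impossible to track, or has one algorithm failed?

We answer both questions for randomly placed sensors. Test error is enough, and the state can be tracked at every positive sensor density. Below the 3DVar threshold, the error obeys a power law whose exponent we determine. The threshold nevertheless has a meaning beyond 3DVar: it is the exact point at which all efficient black-box filters fail.

## 2 Contributions

This work determines the statistical and computational limits of filtering with a Lipschitz surrogate and random point observations. Specifically, we:

1. Prove long-time accuracy at every sensor density, with no observability condition, no model for the true dynamics, and no accuracy assumption off the true trajectory (Theorem 1). The bound is dimension-free and quantifies the benefit of smoothing.
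2. Show that the exponent in this bound is optimal (Theorem 2).
3. Determine, including the constant, the best error attainable from noise-free data with subexponentially many surrogate calls (Theorem 3).
4. Show that spatial locality removes the exponential dependence on the dimension, and that for local surrogates it suffices to shift a regular observation grid at random (Theorem 4).

## 3 Related work

**Filter accuracy with surrogate models.** Long-time accuracy for partially observed chaotic systems is usually deduced from a contraction or squeezing property [2, 3, 4]. Model error is treated in [5] and [1]. The theory has since been extended to ensemble Kalman filters by Sanz-Alonso and Waniorek [6] and to nudging by Li and Sanz-Alonso [7]. These results require sufficiently informative observations, and they control the surrogate on a whole ball or on the whole space. Our result requires neither. In exchange, it uses random sensor locations and a much more expensive filter.

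**Random observations.** Random masks have been used with a weather surrogate in [8]. Abedini, de Wiljes and Dubinkina [9] analyze an ensemble Kalman–Bucy filter with randomly chosen components. They assume that, with high probability, every component is strongly correlated with an observed one. Delay embeddings under random erasure are studied in [10].

The closest precedent for our exponent is the Kalman filter with randomly dropped observations. There, the critical probability $1-L^{-2}$ appears in [11] and the ratio $\theta$ governs the tail of the covariance [12], with the spectral radius in place of $L$. Those results concern known linear systems of fixed dimension. To our knowledge, no corresponding law was available for general nonlinear dynamics.

**Filtering in high dimensions.** Standard particle filters can require exponentially large ensembles [13]. Theorem 3 concerns all black-box filters, and uses the hidden-region method of oracle complexity [14]. Localization is known to overcome the curse of dimensionality under a mixing condition that limits the strength of the interactions [15]. Theorem 4 needs no such condition, although it estimates the state rather than the filtering distribution.

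**Information inequalities.** A key input is the entropic Kneser–Poulsen theorem of Aishwarya and Li [16], which says that a contraction cannot increase the information transmitted by a Gaussian channel. We also use the relation between information and mean-square error [17], and the ideas behind Shearer's inequality [18] and the entropic Brascamp–Lieb inequality [19]. Lemma 1(b) is related to the continuity estimates of [20], and Lemma 3 adapts the chain-rule arguments of [21, 22]. We prove the versions that we need. The new step is to combine them into an error recursion in which the resolution changes with time.

## 4 Methodology

### 4.1 Setting

We equip $\mathbb R^d$ with the inner product $\langle u,v\rangle=d^{-1}\sum_i u_iv_i$, so that $\|\cdot\|$ is the root mean square over grid points. The goal is to estimate a signal $\{x_t\}_{t\ge0}$ online from the observations

$$y_t=H_t(x_t+\eta_t),\qquad t\ge1. \tag{1}$$

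Here $H_t$ selects the coordinates in a known set $\Omega_t\subset\{1,\dots,d\}$, called the mask. The filter has access to a surrogate $\mathcal F_s$. The one-step forecast error and the noise level at time $t$ are

$$\varepsilon_t=\|x_t-\mathcal F_s(x_{t-1})\|,\qquad \gamma_t=\|\eta_t\|.$$

**Smoothing.** We allow $\mathcal F_s$ to take values in a nonzero subspace $V\subset\mathbb R^d$, as happens after spectral truncation. With $P$ the orthogonal projection onto $V$, let

$$N=d\max_i P_{ii},\qquad\text{so that}\qquad \dim V\le N\le d.$$

If $V$ is translation invariant on a periodic grid, then $N=\dim V$. Without smoothing, $V=\mathbb R^d$ and $N=d$.

**Assumption 1.** *The signal lies in $[-1,1]^d$. The surrogate $\mathcal F_s:\mathbb R^d\to V$ is $L$-Lipschitz, where $L>1$. Each site belongs to $\Omega_t$ with probability $p\in(0,1)$, independently across sites and times, and independently of the signal and the noise.*

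The signal need not be deterministic, Markov or stationary. The noise may be biased and correlated. If the surrogate is $L$-Lipschitz only on a known set containing the signal, we replace it by an $L$-Lipschitz extension from that set, which exists by Kirszbraun's theorem.

Our results are expressed in terms of

$$q=(1-p)^{d/N},\qquad \lambda=L\sqrt q,\qquad \theta=\frac{\log(1/q)}{2\log L}. \tag{2}$$

Since $\lambda=L^{1-\theta}$, the conditions $\lambda<1$ and $\theta>1$ are equivalent.

### 4.2 3DVar

Suppose that $V=\mathbb R^d$. The 3DVar filter with gain $H_t^{\mathrm T}$ is

$$x_t^s=(I-H_t^{\mathrm T}H_t)\,\mathcal F_s(x_{t-1}^s)+H_t^{\mathrm T}y_t .$$

Fix the signal and the noise, and let $E_t^2=\mathbb E\|x_t^s-x_t\|^2$. Averaging over $\Omega_t$ gives

$$E_t^2=(1-p)\,\mathbb E\|\mathcal F_s(x^s_{t-1})-x_t\|^2+p\gamma_t^2,$$

and therefore

$$E_t\le\lambda E_{t-1}+\sqrt{1-p}\,\varepsilon_t+\sqrt p\,\gamma_t. \tag{3}$$

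This is the analogue for random sensors of the recursion in [1]. It gives no long-time bound when $\lambda\ge1$.

### 4.3 A minimax filter

Choose a resolution $\delta=L^{-k_0}$, where $k_0\ge1$ is an integer. Define a window length, weights and a penalty by

$$n=1+k_0+\lceil k_0/\theta\rceil,\qquad v_k=q^{k/2}L^{\min\{k,k_0\}},\qquad \kappa=\frac{32}{q(1-q)}\sum_{k=0}^{n-1}v_k .$$

Let $\mathcal A=\delta\mathbb Z\cap[-1,1]$. A *path* is a sequence $z=(z_0,\dots,z_n)$ in $\mathcal A^d$. Its *record* $Y(z)$ consists of $n$ random masks, together with the entries of $z_j$ on the $j$th mask for $1\le j\le n$. A *table* $\phi$ assigns a point of $[-1,1]^d$ to each of the finitely many possible records.

Let $\phi^*$ solve the convex program

$$\min_\phi\ \max_z\ \Big\{\mathbb E\|\phi(Y(z))-z_n\|^2-\kappa\sum_{k=0}^{n-1}v_k\|z_{n-k}-\mathcal F_s(z_{n-k-1})\|^2\Big\}. \tag{4}$$

Thus $\phi^*$ must be accurate on every path that nearly follows the surrogate. At each time $t\ge n$, we round the last $n$ observations entrywise to $\mathcal A$ and let $x_t^s$ be the value of $\phi^*$ on the resulting record. For $t<n$ we set $x_t^s=0$.

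### 4.4 Theoretical long-time accuracy

For $0<\delta\le1$, define

$$\psi(\delta)=\begin{cases}\delta,&\theta>1,\\ \delta\log(e/\delta),&\theta=1,\\ \delta^\theta,&\theta<1.\end{cases}$$

**Theorem 1.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $L$ and $q$, such that for every fixed signal and noise and every $t\ge n$, the minimax filter satisfies*

$$\mathbb E\|x_t^s-x_t\|^2\le C\,\psi(\delta)^2\Big(1+\frac1{\delta^2}\sum_{k=0}^{n-1}w_k\big(\varepsilon_{t-k}^2+\gamma_{t-k}^2\big)\Big). \tag{5}$$

*The weights $w_k\ge0$ depend only on $L,q,\delta$ and have sum at most one. The same bound holds for a known time-dependent surrogate, provided that (4) is formed with the maps of the current window.*

Taking expectations in (5) and averaging over $t$ gives the following statement.

**Corollary 1.** *Suppose in addition that*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\varepsilon_t^2\le\varepsilon^2,\qquad \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\gamma_t^2\le\gamma^2,$$

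*where $0<\varepsilon+\gamma\le1$. Choose $\delta\in[(\varepsilon+\gamma)/L,\ \varepsilon+\gamma]$. Then*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|x_t^s-x_t\|^2\le C\,\psi(\varepsilon+\gamma)^2 .$$

For a stationary signal, $\varepsilon^2$ is the usual test loss. Moreover, an arbitrarily large forecast error, for instance during an extreme event, affects (5) for only $n=O(\log(1/\delta))$ cycles.

Theorem 1 is proved in Appendices A and B. The idea is to replace the error $E_t$ by the *spread* of the state at resolution $\sigma$, which discounts uncertainty that is larger than $\sigma$. The spread satisfies a recursion like (3), except that the resolution coarsens by a factor $L$ in each cycle. At resolution $\delta$ the spread is $O(\delta)$. After $k_0$ cycles the resolution is of order one, and there the spread controls the actual error. The factor $\lambda$ is thus applied only $k_0$ times, which gives $\lambda^{k_0}\delta=\delta^\theta$.

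## 5 Results

### 5.1 Optimality of the exponent

**Theorem 2.** *Let $L>1$, $p\in(0,1)$ and $V=\mathbb R^d$. There are $c>0$ and $d_0$, depending only on $L$ and $p$, with the following property. Let $d\ge d_0$, let $\varepsilon,\gamma\ge0$ with $0<\varepsilon+\gamma\le1$, and let the noise have independent $\mathcal N(0,\gamma^2)$ entries. Then there are a surrogate and a random signal satisfying Assumption 1, with $\varepsilon_t\le\varepsilon$ for all $t$, such that every filter satisfies*

$$\mathbb E\|x_t^s-x_t\|^2\ge c\,(\varepsilon+\gamma)^{2\min\{1,\theta\}}\qquad\text{for all }t\ge1 .$$

The proof is in Appendix C. The example consists of scalar chaotic systems that do not interact. Combined with Theorem 1, this shows that no coupling between sites, however strong or nonlocal, can produce a worse exponent at the same Lipschitz constant.

### 5.2 Optimality of 3DVar among efficient filters

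A *black-box filter* accesses the surrogate only through calls. A call at $z$ returns the germ of $\mathcal F_s$ at $z$, which includes its value and any derivatives that exist there. The filter may be randomized and adaptive, and all other computation is free. This class contains ensemble Kalman filters, particle filters, and 4DVar with tangent linear and adjoint models.

**Theorem 3.** *Let $L>1$, $p\in(0,1)$, $V=\mathbb R^d$ and $0<\mu<\lambda$. There are $c>0$ and $d_0$, depending only on $L,p,\mu$, with the following property. Let $d\ge d_0$, $T\le e^{cd}$, $\varepsilon\ge0$ and $r_0\in(0,1]$, and define*

$$r_t=\min\{1,\ \mu r_{t-1}+\varepsilon\}.$$

*For every black-box filter that makes at most $e^{cd}$ calls up to time $T$, there are an $L$-Lipschitz surrogate and a signal $x_0,\dots,x_T$ in $[-1,1]^d$, with $\|x_0\|=r_0$ and $\varepsilon_t\le\varepsilon$, such that under noise-free observations*

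$$\mathbb P\Big(\|x_t^s-x_t\|\ge\frac\mu L\,r_t\ \text{ for all }1\le t\le T\Big)\ge1-e^{-cd}.$$

The proof is in Appendix D. To interpret the bound, fix $\varepsilon>0$ and let $d\to\infty$, then $t\to\infty$, then $\mu\uparrow\lambda$. The worst-case error of any filter with $e^{o(d)}$ calls is then at least

$$\sqrt{1-p}\,\min\Big\{1,\frac{\varepsilon}{1-\lambda}\Big\}\quad\text{if }\lambda<1,\qquad\qquad \sqrt{1-p}\quad\text{if }\lambda\ge1 .$$

By (3), this value is attained either by 3DVar or by the estimate $H_t^{\mathrm T}y_t$, which ignores the surrogate. A factor $1/(1-\lambda)$, as in [1], is therefore unavoidable for the entire class of efficient filters.

For $\lambda>1$, we may take $\varepsilon=0$ and $r_0$ arbitrarily small. An efficient filter then loses the signal despite an exact model, exact observations and an arbitrarily good initial guess. On the same signal, the filter of Theorem 1 reaches any prescribed accuracy after a number of cycles that does not depend on $d$.

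### 5.3 Local surrogates

Suppose that the sites form a periodic grid $(\mathbb Z/\ell\mathbb Z)^\nu$. The surrogate has *range* $R\in\mathbb N$ if $\mathcal F_s(x)_i$ depends only on the entries of $x$ within sup-distance $R$ of $i$.

**Theorem 4.** *Suppose Assumption 1 holds with $V=\mathbb R^d$, and that the surrogate has range $R$. In the following statements, $C$ depends only on $L,p,R,\nu$.*

*(i) There is a filter that satisfies (5) and uses at most $d\exp\{C\log^{\nu+2}(e/\delta)\}$ arithmetic operations and evaluations of single components of $\mathcal F_s$ per cycle.*

*(ii) Suppose that the masks have a known law and remain independent across times, but may be arbitrarily dependent across sites, subject to $\mathbb P(i\in\Omega_t)\ge p$ for all $i$ and $t$. Then there is a filter that satisfies (5) with an additional factor $\log^\nu(e/\delta)$.*

The proof is in Appendix E. Part (ii) covers a grid thinned to every $k$th latitude and longitude, as in [1], provided that it receives a new uniformly random offset in each cycle. In that case $p=k^{-2}$, and $k$ may be arbitrarily large.

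### 5.4 Fixed networks and smoothing

**Fixed sensors alone do not suffice.** Fix a mask with $pd$ sites and let $\mathcal F_s$ be the identity. Consider the two constant signals that vanish on the mask and equal $+1$, respectively $-1$, elsewhere. Each is an orbit of a constant map, so it satisfies the contraction hypothesis of [1], and each has $\varepsilon_t=0$. They produce the same data. Hence every filter has error at least $\sqrt{1-p}$ on one of them.

**Adding random sensors to a fixed network.** Suppose that a fixed network supplies data $y'_t=Hx_t+\eta'_t$, and let $K$ be any gain. Apply Theorem 1, with $V=\mathbb R^d$, to the time-dependent surrogate

$$x\mapsto(I-KH)\mathcal F_s(x)+Ky'_t .$$

Now $L$ only has to bound the Lipschitz constant of $(I-KH)\mathcal F_s$, and

$$\varepsilon_t=\|(I-KH)(x_t-\mathcal F_s(x_{t-1}))-K\eta'_t\| .$$

Thus a fixed network that fails to make 3DVar contract, by any finite margin, supports accurate filtering once random sensors of any positive density are added.

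**Smoothing.** Let $m=pd$ be the expected number of sensors. By (2), $\theta\ge m/(2N\log L)$. The exponent is therefore controlled by the number of sensors per degree of freedom retained by the smoother. Projecting the forecasts onto $V$ does not increase $L$, and it multiplies $\theta$ by $d/N$. The price is that the discarded part of the signal enters $\varepsilon_t$.

## 6 Conclusions

With randomly placed sensors, any Lipschitz surrogate with small test error supports accurate filtering, at any sensor density and in any dimension. Very sparse observations change the exponent in the error bound but do not destroy accuracy. The contraction threshold of 3DVar instead marks the limit of efficient black-box computation, and spatial locality is one structure that overcomes it.

These are worst-case limits, and they do not provide an operational algorithm. The cost in Theorem 4 is linear in $d$ but grows quickly with $1/\delta$. The one-step Lipschitz constant may also be much larger than the typical growth of errors, and we make no claim about its value for FourCastNet.

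Open directions include closing the logarithmic gap at $\theta=1$, replacing $L$ by a growth rate averaged along the signal, and finding a practical localized filter that attains the exponent $\theta$.

## References

[1] M. Adrian, D. Sanz-Alonso and R. Willett. Data assimilation with machine learning surrogate models: A case study with FourCastNet. arXiv:2405.13180, 2024.

[2] K. Hayden, E. Olson and E. S. Titi. Discrete data assimilation in the Lorenz and 2D Navier–Stokes equations. *Physica D*, 2011.

[3] D. Sanz-Alonso and A. M. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. *SIAM/ASA J. Uncertain. Quantif.*, 2015.

[4] K. J. H. Law, D. Sanz-Alonso, A. Shukla and A. M. Stuart. Filter accuracy for the Lorenz 96 model: Fixed versus adaptive observation operators. *Physica D*, 2016.

[5] A. J. F. Moodey, A. S. Lawless, R. W. E. Potthast and P. J. van Leeuwen. Nonlinear error dynamics for cycled data assimilation methods. *Inverse Problems*, 2013.

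[6] D. Sanz-Alonso and N. Waniorek. Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems. arXiv:2412.14318, 2024.

[7] W. Li and D. Sanz-Alonso. Continuous data assimilation with learned surrogate dynamics. arXiv:2606.00480, 2026.

[8] Y. Xiao et al. FengWu-4DVar: Coupling the data-driven weather forecasting model with 4D variational assimilation. Preprint, 2023.

[9] N. Abedini, J. de Wiljes and S. Dubinkina. Filtering with randomised observations: Sequential learning of relevant subspace properties and accuracy analysis. arXiv:2509.04867, 2025.

[10] U J. Choi. A Takens embedding under stochastic coordinate erasure: Topological reconstruction and finite-time prediction. arXiv:2611.35444, 2026.

[11] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control*, 2004.

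[12] Y. Mo and B. Sinopoli. Kalman filtering with intermittent observations: Tail distribution and critical value. *IEEE Trans. Automat. Control*, 2012.

[13] C. Snyder, T. Bengtsson, P. Bickel and J. Anderson. Obstacles to high-dimensional particle filtering. *Mon. Weather Rev.*, 2008.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 2015.

[16] G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

[17] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[18] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

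[19] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

[20] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 2016.

[21] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[22] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

## Appendix A. The spread of a random state

Let $X$ be a random vector that takes finitely many values in a Euclidean space, and let $\mathcal Y$ be any side information. Let $\xi$ be independent of all other variables and standard Gaussian with respect to the inner product of that space. We write $I$ for mutual information, $h$ for differential entropy, and

$$\operatorname{mmse}(X\mid\mathcal Y)=\mathbb E\|X-\mathbb E[X\mid\mathcal Y]\|^2 .$$

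The *spread* of $X$ at resolution $\sigma>0$ is

$$D_\sigma(X\mid\mathcal Y)=\big(2\sigma^2\,I(X;X+\sigma\xi\mid\mathcal Y)\big)^{1/2}.$$

Equivalently, $D_\sigma(X\mid\mathcal Y)^2=2\sigma^2[h(X+\sigma\xi\mid\mathcal Y)-h(\sigma\xi)]$.

**Lemma 1.** *The spread has the following properties.*

*(a) $\operatorname{mmse}(X\mid\mathcal Y,X+\sigma\xi)\le D_\sigma(X\mid\mathcal Y)^2\le\operatorname{mmse}(X\mid\mathcal Y)$.*

*(b) $D_\sigma(X'\mid\mathcal Y)\le D_\sigma(X\mid\mathcal Y)+(\mathbb E\|X'-X\|^2)^{1/2}$ for any finitely valued $X'$.*

*(c) If $G$ is $L$-Lipschitz, then $D_{L\sigma}(G(X)\mid\mathcal Y)\le L\,D_\sigma(X\mid\mathcal Y)$.*

*(d) If $X$ takes values in a subspace of dimension at most $N$, then*

$$\frac{D_\sigma(X\mid\mathcal Y)^2}{\sigma^2}\le\frac{D_{L\sigma}(X\mid\mathcal Y)^2}{L^2\sigma^2}+2N\log L .$$

*(e) If $\|X\|\le1$, then $\operatorname{mmse}(X\mid\mathcal Y)\le(1+\sigma^{-2})D_\sigma(X\mid\mathcal Y)^2$.*

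*Proof.* It suffices to argue without $\mathcal Y$. The general case follows by conditioning and averaging, using Minkowski's inequality for (b).

Let $X_a$ be a function of a finitely valued random variable, depending smoothly on a real parameter $a$. The density $\rho$ of $Y_a=X_a+\sigma\xi$ is a finite Gaussian mixture. It satisfies

$$\partial_a\rho=-\operatorname{div}\big(\rho\,\mathbb E[\dot X_a\mid Y_a=y]\big),\qquad \sigma^2\nabla\log\rho=\mathbb E[X_a\mid Y_a=y]-y .$$

Differentiating $h(Y_a)=-\int\rho\log\rho$ and integrating by parts gives

$$\sigma^2\frac{d}{da}h(Y_a)=\mathbb E\big\langle\dot X_a,\,Y_a-\mathbb E[X_a\mid Y_a]\big\rangle .$$

Since $\xi$ is independent of $\dot X_a$, we obtain

$$\frac d{da}D_\sigma(X_a)^2=2\,\mathbb E\big\langle\dot X_a,\,X_a-\mathbb E[X_a\mid Y_a]\big\rangle. \tag{6}$$

**(a) and (d).** Let $M(a)=\operatorname{mmse}(X\mid aX+\xi)$. Applying (6) to $X_a=aX$ with unit noise yields the identity of [17],

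$$D_\sigma(X)^2=2\sigma^2\int_0^{1/\sigma}aM(a)\,da. \tag{7}$$

The function $M$ is nonincreasing, and (7) is an average of $M$ over $[0,1/\sigma]$. This proves (a). In the setting of (d), projecting $X+\xi/a$ onto the subspace shows that $M(a)\le N/a^2$. Inserting this bound in (7) on $[1/(L\sigma),1/\sigma]$ proves (d).

**(b).** Take $X_a=X+a(X'-X)$. By (6), the Cauchy–Schwarz inequality and (a),

$$\frac d{da}D_\sigma(X_a)^2\le2\,(\mathbb E\|X'-X\|^2)^{1/2}D_\sigma(X_a).$$

For any $\beta>0$, the derivative of $(D_\sigma(X_a)^2+\beta)^{1/2}$ is therefore at most $(\mathbb E\|X'-X\|^2)^{1/2}$. Integrate over $[0,1]$ and let $\beta\to0$.

**(c).** This is [16, Theorem 1.7], and we recall the argument. Put $g=G/L$ and $X_a=(X\cos a,\ g(X)\sin a)$ for $0\le a\le\pi/2$. Let $X^*$ be a conditionally independent copy of $X$ given $Y_a$. The right side of (6) equals

$$\mathbb E\langle\dot X_a-\dot X_a^*,\,X_a-X_a^*\rangle=\sin a\cos a\ \mathbb E\big[\|g(X)-g(X^*)\|^2-\|X-X^*\|^2\big]\le0 .$$

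Hence $D_\sigma(g(X))\le D_\sigma(X)$. By scaling, $D_{L\sigma}(G(X))=L\,D_\sigma(g(X))$.

**(e).** Let $Y=X+\sigma\xi$. Hoeffding's lemma gives $\log\mathbb E e^{\langle b,Y-\mathbb EX\rangle}\le(1+\sigma^2)\|b\|^2/2$ for every $b$. By the variational formula for relative entropy,

$$\mathrm{KL}(P_{Y\mid X=x}\,\|\,P_Y)\ge\sup_b\Big\{\langle b,x-\mathbb EX\rangle-\frac{1+\sigma^2}2\|b\|^2\Big\}=\frac{\|x-\mathbb EX\|^2}{2(1+\sigma^2)} .$$

Averaging over $x$ proves (e). ∎

In the next two lemmas, $\Omega$ contains each site independently with probability $p$ and is independent of all other variables. We write $Z_S$ for the entries of $Z$ in a set $S$. The first lemma describes the analysis step.

**Lemma 2.** *Let $U\in V$ and $Z\in\mathbb R^d$ be finitely valued. Then*

$$D_\sigma(U\mid\mathcal Y,\Omega,Z_\Omega)^2\le q\,D_\sigma(U\mid\mathcal Y)^2+(1-q)\,\mathbb E\|Z-U\|^2 .$$

*Proof.* For a deterministic set $S$, put $\mathcal Y_S=(\mathcal Y,Z_S)$ and $g(S)=D_\sigma(U\mid\mathcal Y_S)^2$. Conditioning reduces entropy, so $g$ is nonincreasing in $S$.

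For each $i$ with $P_{ii}>0$, let $f_i$ be the $i$th column of $P$ multiplied by $\sqrt{d/P_{ii}}$. Then $\|f_i\|=1$, and every $u\in V$ satisfies

$$\langle f_i,u\rangle=\frac{u_i}{\sqrt{dP_{ii}}},\qquad \|u\|^2=\sum_iP_{ii}\langle f_i,u\rangle^2 .$$

Let $W_i=\langle f_i,U\rangle$. Apply the second identity to the estimation error of $U$, which lies in $V$. Discarding information then gives

$$\operatorname{mmse}(U\mid\mathcal Y_S,\ aU+\xi)\le\sum_iP_{ii}\operatorname{mmse}\big(W_i\mid\mathcal Y_S,\ aW_i+\langle f_i,\xi\rangle\big).$$

By (7), it follows that

$$g(S)\le\sum_iP_{ii}\,D_\sigma(W_i\mid\mathcal Y_S)^2. \tag{8}$$

We next bound the gain from one more sensor. With $\tilde U=U+\sigma\xi$, the data processing inequality and Lemma 1(a) give

$$\begin{aligned}
g(S)-g(S\cup\{i\})&=2\sigma^2I(\tilde U;Z_i\mid\mathcal Y_S)\\
&\ge2\sigma^2I(\langle f_i,\tilde U\rangle;Z_i\mid\mathcal Y_S)\\
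&=D_\sigma(W_i\mid\mathcal Y_S)^2-D_\sigma(W_i\mid\mathcal Y_S,Z_i)^2\\
&\ge D_\sigma(W_i\mid\mathcal Y_S)^2-\frac{\mathbb E(U_i-Z_i)^2}{dP_{ii}} .
\end{aligned}$$

This also holds when $i\in S$. Multiply by $P_{ii}\le N/d$ and sum over $i$. Since the left side is nonnegative, (8) yields

$$\frac Nd\sum_{i=1}^d\big[g(S)-g(S\cup\{i\})\big]\ge g(S)-\mathbb E\|Z-U\|^2. \tag{9}$$

Finally, give each site an independent exponential clock of rate one, and let $S_\tau$ be the set of sites whose clocks have rung by time $\tau$. By (9),

$$\frac d{d\tau}\mathbb Eg(S_\tau)=\mathbb E\sum_i\big[g(S_\tau\cup\{i\})-g(S_\tau)\big]\le-\frac dN\big(\mathbb Eg(S_\tau)-\mathbb E\|Z-U\|^2\big).$$

At $\tau=-\log(1-p)$, the set $S_\tau$ has the law of $\Omega$, and $e^{-\tau d/N}=q$. Gronwall's inequality completes the proof. ∎

The second lemma converts spread into estimation error.

**Lemma 3.** *If $Z\in[-1,1]^d$ is finitely valued, then*

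$$\operatorname{mmse}(Z\mid\mathcal Y,\Omega,Z_\Omega)\le2\Big(1+\frac1{pd\sigma^2}\Big)D_\sigma(Z\mid\mathcal Y)^2 .$$

*Proof.* Write $D=D_\sigma(Z\mid\mathcal Y)$. Let $B_i=Z_i+\zeta_i$, where the $\zeta_i$ are new independent $\mathcal N(0,1)$ variables, and let $J(S)=I(Z;B_S\mid\mathcal Y)$. We bound $\mathbb EJ(\Omega)$ from both sides.

Put $S_{<i}=S\cap\{1,\dots,i-1\}$. The chain rule, and Lemma 1(e) on the real line with unit noise, give

$$J(S)=\sum_{i\in S}I(Z_i;B_i\mid\mathcal Y,B_{S_{<i}})\ge\frac14\sum_{i\in S}\operatorname{mmse}(Z_i\mid\mathcal Y,B_{S_{<i}}).$$

The event $\{i\in\Omega\}$ is independent of $\Omega_{<i}$, and $B_{\Omega_{<i}}$ can be simulated from $(\Omega,Z_\Omega)$. Hence

$$\mathbb EJ(\Omega)\ge\frac p4\sum_{i=1}^d\operatorname{mmse}(Z_i\mid\mathcal Y,\Omega,Z_\Omega)=\frac{pd}4\operatorname{mmse}(Z\mid\mathcal Y,\Omega,Z_\Omega).$$

For the upper bound, let $\tilde Z=Z+\sigma\xi$. Apply the chain rule, and then Lemma 1(a) in $\mathbb R^S$ with its ordinary norm, to obtain

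$$J(S)\le I(Z;\tilde Z\mid\mathcal Y)+I(Z;B_S\mid\mathcal Y,\tilde Z)\le\frac{D^2}{2\sigma^2}+\frac12\sum_{i\in S}\operatorname{mmse}(Z_i\mid\mathcal Y,\tilde Z).$$

Averaging over $S=\Omega$ and using Lemma 1(a) once more gives $\mathbb EJ(\Omega)\le D^2/(2\sigma^2)+pdD^2/2$. Comparing the two bounds proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Constants denoted by $C$ depend only on $L$ and $q$. We write $G_j$ for the surrogate used at step $j$ of the window, so that the argument covers the time-dependent case.

**(a) The Bayes error under an arbitrary prior.** Let $Z=(Z_0,\dots,Z_n)$ be any random path that is independent of the masks. Let $\mathcal Y_j$ be its record up to step $j$, and define

$$U_j=G_j(Z_{j-1})\in V,\qquad e_j=(\mathbb E\|Z_j-U_j\|^2)^{1/2}.$$

We follow the spread at a resolution that is first constant and then coarsens:

$$s_j=\max\{\delta,L^{j-n}\},\qquad\sigma_j=\frac{s_j}{\sqrt N},\qquad a_j=\frac{D_{\sigma_j}(U_j\mid\mathcal Y_{j-1})}{s_j}.$$

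Then $s_1=\delta$ and $s_n=1$. Since $\|U_1-G_1(0)\|\le L$, Lemma 1(a) gives $a_1\le L/\delta$.

For $1\le j<n$, we apply Lemma 1(c), Lemma 1(b) and Lemma 2, in this order:

$$\begin{aligned}
D_{L\sigma_j}(U_{j+1}\mid\mathcal Y_j)&\le L\,D_{\sigma_j}(Z_j\mid\mathcal Y_j)\\
&\le L\big(D_{\sigma_j}(U_j\mid\mathcal Y_j)+e_j\big)\\
&\le L\big(\sqrt q\,s_ja_j+2e_j\big).
\end{aligned} \tag{10}$$

If $n-j\le k_0$, then $s_{j+1}=Ls_j$, and the left side of (10) equals $Ls_ja_{j+1}$. If $n-j>k_0$, then $s_{j+1}=s_j$, and Lemma 1(d) gives

$$a_{j+1}\le\frac{D_{L\sigma_j}(U_{j+1}\mid\mathcal Y_j)}{Ls_j}+\sqrt{2\log L}.$$

In both cases,

$$a_{j+1}\le\sqrt q\,a_j+\frac{2e_j}{s_j}+\sqrt{2\log L}\ \mathbf 1_{\{n-j>k_0\}} .$$

We iterate this inequality, using $q^{k_0/2}=\delta^\theta$ and $q^{(n-1)/2}\le\delta^{1+\theta}$. Since $v_0=1$, the result can be written as

$$a_n+e_n\le\Big(L+\frac{\sqrt{2\log L}}{1-\sqrt q}\Big)\delta^\theta+\frac2{\sqrt q}\sum_{k=0}^{n-1}v_ke_{n-k}. \tag{11}$$

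By Lemma 1(b), $D_{\sigma_n}(Z_n\mid\mathcal Y_{n-1})\le a_n+e_n$. Bernoulli's inequality gives $pd\sigma_n^2=pd/N\ge1-q$. Lemma 3, (11) and the Cauchy–Schwarz inequality now yield

$$\operatorname{mmse}(Z_n\mid\mathcal Y_n)\le\frac4{1-q}(a_n+e_n)^2\le C\delta^{2\theta}+\kappa\sum_{k=0}^{n-1}v_k\,e_{n-k}^2. \tag{12}$$

**(b) One table for all paths.** Let $\mathcal R(\phi,z)$ denote the expression in braces in (4). For a probability distribution $\pi$ on the finite set of paths, $\sum_z\pi(z)\mathcal R(\phi,z)$ is continuous, convex in $\phi$ and linear in $\pi$. Both variables range over compact convex sets of finite dimension. The minimax theorem therefore gives

$$\min_\phi\max_z\mathcal R(\phi,z)=\max_\pi\min_\phi\sum_z\pi(z)\mathcal R(\phi,z)\le C\delta^{2\theta}.$$

The last inequality follows from (12), on taking $\phi$ to be the posterior mean under $\pi$. Hence every path $z$ satisfies

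$$\mathbb E\|\phi^*(Y(z))-z_n\|^2\le C\delta^{2\theta}+\kappa\sum_{k=0}^{n-1}v_k\|z_{n-k}-G_{n-k}(z_{n-k-1})\|^2. \tag{13}$$

**(c) Returning to the signal.** Let $z_0$ be the rounding of $x_{t-n}$. For $1\le j\le n$, let $z_j$ be the rounding of $x_{t-n+j}+\eta_{t-n+j}$. This path does not depend on the masks, and $x_t^s=\phi^*(Y(z))$.

Because the signal lies in the cube, $\|z_0-x_{t-n}\|\le\delta$ and $\|z_j-x_{t-n+j}\|\le\gamma_{t-n+j}+\delta$. Consequently,

$$\|z_{n-k}-G_{n-k}(z_{n-k-1})\|\le\varepsilon_{t-k}+\gamma_{t-k}+L\gamma_{t-k-1}\mathbf 1_{\{k<n-1\}}+(1+L)\delta. \tag{14}$$

Let $\Sigma=\sum_{k=0}^{n-1}v_k$ and $\bar v_k=v_k/\Sigma$. Since $\lambda^{k_0}=\delta^{\theta-1}$,

$$\Sigma\le\sum_{k=0}^{k_0}\lambda^k+\frac{\lambda^{k_0}}{1-\sqrt q}\le C\,\frac{\psi(\delta)}\delta .$$

Thus $\kappa v_k\le C\psi(\delta)^2\delta^{-2}\bar v_k$. Insert this bound and (14) in (13). Then use $\|z_n-x_t\|\le\gamma_t+\delta$ and $\max\{\delta,\delta^\theta\}\le\psi(\delta)$. We obtain (5) with

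$$w_k=\tfrac13\big(\bar v_k+\bar v_{k-1}+\mathbf 1_{\{k=0\}}\big),\qquad\bar v_{-1}=0 .\qquad∎$$

## Appendix C. Proof of Theorem 2

**(a) A chaotic system with Lipschitz constant $L$.** Let $r$ be the least integer with $\Lambda:=L^r\ge4$, and take $d_0=r$. The tent map $F(u)=(\Lambda-1)/2-\Lambda|u|$ has the inverse branches

$$h_\pm(u)=\pm\frac1\Lambda\Big(\frac{\Lambda-1}2-u\Big).$$

They send $[-\frac12,\frac12]$ into $\pm[\frac14,\frac12]$ and contract distances by exactly $\Lambda^{-1}$. Given independent uniform signs $\omega_0,\omega_1,\dots$, there is therefore a unique sequence in $[-\frac12,\frac12]$ with $u_m=h_{\omega_m}(u_{m+1})$. It satisfies $u_{m+1}=F(u_m)$.

We spread each application of $F$ over $r$ steps by setting $b_{rm+a}=L^{a-r+1}u_m$ for $0\le a<r$. Then $b_{s+1}=f_{s\bmod r}(b_s)$, where

$$f_a(u)=Lu\quad(a<r-1),\qquad f_{r-1}(u)=L^{1-r}F(u).$$

Each $f_a$ is $L$-Lipschitz. Flipping $\omega_m$ replaces $u_m$ by $-u_m$. With $s^*=rm+r-1$, it therefore changes $b_s$ by

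$$\Delta\,L^{s-s^*}\quad\text{for all }s\le s^*,\qquad\text{where }\Delta=2|u_m|\in[\tfrac12,1]. \tag{15}$$

Divide the sites into $\lfloor d/r\rfloor$ cycles of length $r$. Within a cycle, $\mathcal F_s$ applies $f_a$ to the value at position $a$ and moves the result to position $a+1\bmod r$. It sets any leftover sites to zero. This map is $L$-Lipschitz.

We call each moving value a parcel. A parcel that starts at position $a$ carries the value $b_{t+a}$ at time $t$, and different parcels use independent signs. This defines a random exact orbit $\bar x_t\in[-\frac12,\frac12]^d$, with at least $d/2$ parcels.

**(b) The signal.** Let $\alpha=\max\{\varepsilon,\gamma\}/(1+L)<\frac12$. If $\gamma\ge\varepsilon$, set $x_t=\bar x_t$. Otherwise, set $x_t=\bar x_t+\zeta_t$, where all entries of the $\zeta_t$ are independent and uniform on $[-\alpha,\alpha]$.

In both cases $x_t\in[-1,1]^d$ and $\varepsilon_t\le\varepsilon$. Also, changing the value of a parcel by $\beta$ changes the law of one reading of it by at most $|\beta|/(2\alpha)$ in total variation.

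**(c) A two-point bound.** Let $k_*$ be the least positive integer with $L^{-k_*}\le\alpha(1-L^{-1})$. Fix a time $t$ and a parcel, with starting position $a$. Choose integers $k\ge1$ and $j\ge0$ such that $j+k\ge k_*$ and $t+a+j=rm+r-1$ for some $m$.

With probability at least $(1-p)^k$, the parcel is not observed at any of the times $t-k+1,\dots,t$. Condition on masks with this property. Condition also on all variables belonging to other parcels or to leftover sites, on all signs except $\omega_m$, and on $\zeta_t$ if it is present.

Two equally likely hypotheses remain. By (15), their values at time $t$ differ by at least $L^{-j}/2$, while the laws of the data differ in total variation by at most

$$\sum_{l\ge k}\frac{L^{-j-l}}{2\alpha}\le\frac12 .$$

For two equally likely values at distance $\beta$, any estimator has mean-square error at least $\beta^2(1-\mathrm{TV})/4$. Averaging over parcels, we obtain

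$$\mathbb E\|x_t^s-x_t\|^2\ge\frac1{64}(1-p)^kL^{-2j}.$$

Taking $k=k_*$ and $0\le j<r$ gives a constant multiple of $L^{-2\theta k_*}$. Taking $k=1$ and $k_*\le j<k_*+r$ gives a constant multiple of $L^{-2k_*}$. Since $L^{-k_*}$ is comparable to $\varepsilon+\gamma$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

**(a) A surrogate that vanishes away from the signal.** Let $\xi_0,\dots,\xi_T$ be independent and uniform on $\{-1,1\}^d$, and set

$$x_t=r_t\xi_t,\qquad \mathcal B_t=\{z:\|z-x_t\|\le\mu r_t/L\}.$$

Let $\mathcal E$ be the event that $|\langle\xi_s,\xi_t\rangle|\le p/2$ for all $s\ne t$. By Hoeffding's inequality, it fails with probability at most $(T+1)^2e^{-p^2d/8}$. On $\mathcal E$, define

$$\mathcal F_s(x_t)=\min\{1,\mu r_t\}\,\xi_{t+1}\quad(t<T),\qquad\mathcal F_s=0\ \text{ outside }\bigcup_{t=0}^T\mathcal B_t .$$

We check that this partially defined map is $L$-Lipschitz. If $z$ lies outside all the balls, then $\|\mathcal F_s(x_t)\|\le\mu r_t\le L\|x_t-z\|$. For distinct $t,t'<T$, the inequality $\mu^2<(1-p)L^2$ gives

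$$\begin{aligned}
\|\mathcal F_s(x_t)-\mathcal F_s(x_{t'})\|^2&\le(1+\tfrac p2)\,\mu^2(r_t^2+r_{t'}^2)\\
&\le(1-\tfrac p2)\,L^2(r_t^2+r_{t'}^2)\le L^2\|x_t-x_{t'}\|^2 .
\end{aligned}$$

Kirszbraun's theorem extends $\mathcal F_s$ to an $L$-Lipschitz map on $\mathbb R^d$. Its forecast errors are $\varepsilon_t=r_t-\min\{1,\mu r_{t-1}\}\le\varepsilon$.

**(b) The filter never finds the signal.** Run the filter on the actual observations, but answer every call as if the surrogate were identically zero. Its calls and outputs form a list of at most $2e^{cd}$ points.

Condition on the masks, the observations and the internal randomness of the filter, and put $\Omega_0=\emptyset$. The list is then fixed, while the entries of $\xi_t$ outside $\Omega_t$ remain independent uniform signs.

Let $\beta=1-p-\mu^2/L^2>0$. Except with probability $(T+1)e^{-\beta^2d/2}$, every mask omits at least $(\mu^2/L^2+\beta/2)d$ sites. Suppose that this holds. For a point $z$ on the list and a time $t$, let $b_i$ be $z_i/r_t$ clipped to $[-1,1]$. Then

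$$\frac{d\,\|z-x_t\|^2}{r_t^2}\ge\sum_{i\notin\Omega_t}(b_i-\xi_{t,i})^2 .$$

The summands are independent, lie in $[0,4]$, and have mean at least one. Hoeffding's inequality shows that $z\in\mathcal B_t$ with probability at most $e^{-\beta^2d/32}$.

By a union bound, the probability that $\mathcal E$ fails or that the list meets a ball is at most

$$(T+1)^2e^{-p^2d/8}+(T+1)e^{-\beta^2d/2}+2e^{cd}(T+1)e^{-\beta^2d/32}.$$

For $c=\min\{p,\beta\}^2/200$ and large $d$, this is at most $e^{-cd}$.

On the complementary event, $\mathcal F_s$ vanishes near every call, because the balls are closed. By induction on the calls, the run with the true surrogate coincides with the run just described. In particular, $x_t^s\notin\mathcal B_t$ for all $t$. By Fubini's theorem, some fixed choice of $\xi_0,\dots,\xi_T$ in $\mathcal E$ has this property with probability at least $1-e^{-cd}$. ∎

## Appendix E. Proof of Theorem 4

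**(a) Localization.** Since $V=\mathbb R^d$, the window length $n$ and the weights $w_k$ do not depend on the number of sites. Partition the grid into boxes whose sides have between $nR$ and $2nR$ sites, using a single box if $\ell<nR$.

For a box $B$, let $B^{(k)}$ be its $kR$-neighborhood and let $Q=B^{(n)}$. Then $|Q|\le(4nR)^\nu$, and each site lies in at most $3^\nu$ of the sets $Q$.

Fix $t\ge n$ and identify $\mathbb R^Q$ with the fields that vanish outside $Q$. On the current window, define

$$x'_{t-k}=\mathbf 1_{B^{(k)}}x_{t-k},\qquad\eta'_{t-k}=\mathbf 1_{B^{(k)}}\eta_{t-k},\qquad G_{t-k}=\mathbf 1_{B^{(k)}}\mathcal F_s .$$

The maps $G_{t-k}$ are $L$-Lipschitz on $\mathbb R^Q$. The observations of $x'+\eta'$ on $\Omega_{t-k}\cap Q$ can be computed from the data. By the range assumption, for $0\le k<n$,

$$x'_{t-k}-G_{t-k}(x'_{t-k-1})=\mathbf 1_{B^{(k)}}\,\rho_{t-k},\qquad\text{where }\rho_j=x_j-\mathcal F_s(x_{j-1}).$$

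Apply Theorem 1 on $Q$, and use its estimate on $B$. Undoing the normalization of the norm gives

$$\mathbb E\sum_{i\in B}(x^s_{t,i}-x_{t,i})^2\le C\psi(\delta)^2\sum_{i\in Q}\Big(1+\frac1{\delta^2}\sum_{k=0}^{n-1}w_k\big(\rho_{t-k,i}^2+\eta_{t-k,i}^2\big)\Big).$$

Summing over the boxes and dividing by $d$ proves (5).

**(b) Cost.** For each box, the numbers of paths and of records are at most

$$(|\mathcal A|+1)^{(n+1)|Q|}\le\exp\{C\log^{\nu+2}(e/\delta)\}.$$

It suffices to solve (4) to additive accuracy $\delta^2$, since $\delta\le\psi(\delta)$. Projected subgradient descent does so in a number of operations that is polynomial in this size and in $1/\delta$. There are at most $d$ boxes, which proves (i).

**(c) General masks.** Independence across sites was used only in Lemmas 2 and 3. We replace both, first on a grid with an arbitrary number $d$ of sites.

With $\tilde U=U+\sigma\xi$, the chain rule gives

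$$D_\sigma(U\mid\mathcal Y,Z_S)^2=\sum_{i=1}^d2\sigma^2\big[h(\tilde U_i\mid\tilde U_1,\dots,\tilde U_{i-1},\mathcal Y,Z_S)-h(\sigma\xi_i)\big].$$

Each term is nonnegative and is at most its value for $S=\emptyset$. Note that $\sigma\xi_i$ has variance $d\sigma^2$. For $i\in S$, the Gaussian bound on entropy therefore shows that the $i$th term is also at most

$$2\sigma^2\big[h(\tilde U_i-Z_i)-h(\sigma\xi_i)\big]\le\frac{\mathbb E(U_i-Z_i)^2}d .$$

Averaging over $S=\Omega$, we obtain

$$D_\sigma(U\mid\mathcal Y,\Omega,Z_\Omega)^2\le(1-p)\,D_\sigma(U\mid\mathcal Y)^2+\mathbb E\|Z-U\|^2 .$$

This is enough for (10), and hence for (11).

In place of Lemma 3, we use Lemma 1(e) with $\sigma_n^2=1/d$, which gives

$$\operatorname{mmse}(Z_n\mid\mathcal Y_n)\le\operatorname{mmse}(Z_n\mid\mathcal Y_{n-1})\le(1+d)(a_n+e_n)^2 .$$

Theorem 1 therefore holds for general masks, with $\kappa$ and $C$ multiplied by $1+d$. In step (a), the theorem is applied only on the sets $Q$. The factor lost is thus at most $1+(4nR)^\nu\le C\log^\nu(e/\delta)$, which proves (ii). ∎
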